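# LOCAL COMPLETENESS: A SPARSITY CONDITION FOR THE EXISTENCE OF INCOMPLETE CHOLESKY FACTORIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A condition on the graph of a symmetric positive definite matrix and a drop set, called local completeness, is introduced and analyzed. It can be tested and enforced in polynomial time. In exact arithmetic it guarantees that incomplete Cholesky factorization (IC) completes, and it is strictly weaker than the pattern conditions of Wang, Gallivan, and Bramley. Once positions that IC can never fill are dropped, the condition is necessary and sufficient for IC to agree with compressed incomplete modified Gram–Schmidt factorization (CIMGS) on all matrices with the given graph. It is also necessary for the existence of IC on all such matrices when each node carries at least two unknowns, whatever the graph and the nodal drop set. With one unknown per node it remains necessary for IC(0) and IC(1). For one unknown per node and an arbitrary drop set, deciding whether IC always exists is shown to be coNP-hard, even for graphs with a single cycle.

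**Key words.** preconditioner, incomplete Cholesky factorization, incomplete orthogonalization, breakdown, sparsity pattern, coNP-hardness

**AMS subject classifications.** 65F08, 65F50, 05C50, 68Q17

## 1. Introduction.

Suppose that $Bx=f$ is to be solved by the conjugate gradient method, where $B\in\mathbb R^{n\times n}$ is sparse, symmetric, and positive definite. Incomplete Cholesky factorization (IC) builds a preconditioner by discarding the entries of the factor whose positions lie in a drop set $P$. It can break down by meeting a nonpositive pivot [6]. When many matrices share one graph, it is useful to know from the graph and $P$ alone whether this can happen.

The known guarantees are of three kinds. The first restricts the values of $B$, for example to M-matrices [9] or H-matrices [8]. The second changes the algorithm; see [2, 11] for surveys. Tismenetsky's method [12] and the compressed incomplete modified Gram–Schmidt factorization (CIMGS) of Wang, Gallivan, and Bramley [14] are of this kind. The third restricts only the pattern. Writing $ij$ for an unordered pair of distinct indices, Theorems 6 and 7 of [14] assume that

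$$
i<j<k,\quad jk\notin P\quad\Longrightarrow\quad ij\text{ and }ik\text{ are both in }P\text{ or both outside }P. \tag{1}
$$

They conclude that IC completes on every positive definite matrix and gives the CIMGS factor.

Condition (1) makes no use of the zeros of $B$. The closest later result known to us is the "property C+" of Wang, Bramley, and Gallivan [13], which uses the pattern of the complete Cholesky factor. It is sufficient, and it is necessary in the sense that otherwise IC fails on some matrix *with the same Cholesky pattern*. That matrix may have nonzeros where $B$ has none. (We describe [13] from recollection of its main statement, and no proof below depends on it.) A related problem was solved by Guillot and Rajaratnam [3], who determined which entries can be set to zero, with no elimination, in all positive definite matrices with a given graph without losing definiteness.

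This paper works with the graph of $B$ itself. The new condition, *local completeness*, asks that nothing be discarded among the vertices on which any one pivot depends. It is implied by every existence condition that uses only $P$ and the Cholesky pattern, and it can hold with $O(n)$ retained positions where those conditions need $\Omega(n^2)$. It characterizes the equality of IC and CIMGS, provided positions that IC never fills are dropped. It also characterizes the existence of IC for every nodal drop set, including every level of fill, when there are at least two unknowns per node.

Section 2 defines the condition and shows how to test and enforce it. Section 3 proves the characterizations, extends the one for existence to scalar IC(0) and IC(1), and compares them with the earlier conditions. Section 4 shows that, unless P = NP, no polynomial-time test covers all scalar problems. Exact arithmetic is assumed throughout.

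## 2. Local completeness and its properties.

We begin with the two factorizations. Let $K$ be the set of pairs outside $P$, called *kept* pairs. For $k=1,\dots,n$ and $j\ge k$, IC computes

$$
s_{kj}=b_{kj}-\sum_{i<k}r_{ik}r_{ij}, \tag{2}
$$

whereas CIMGS computes

$$
s_{kj}=b_{kj}-\sum_{i<k}\bigl(r_{ik}r_{ij}+r_{ik}u_{ij}+u_{ik}r_{ij}\bigr). \tag{3}
$$

Both break down if the pivot $d_k=s_{kk}$ is not positive. Otherwise $r_{kk}=\sqrt{d_k}$. For $j>k$, the quotient $s_{kj}/r_{kk}$ is stored as $r_{kj}$ if $kj\in K$ and as $u_{kj}$ if $kj\in P$, and the other of these two entries is zero. We call $r_{ik}u_{ij}$ and $u_{ik}r_{ij}$ the *mixed terms*. They vanish when $j=k$. We use the fact that CIMGS completes for every symmetric positive definite matrix and every drop set [14, Theorems 1 and 2].

Let $G$ be a graph on $\{1,\dots,n\}$ with edge set $E$. Let $\mathcal S(G)$ be the set of symmetric positive definite matrices whose off-diagonal entries vanish outside $E$. The pair $(G,P)$ is *safe* if IC completes for every $B\in\mathcal S(G)$. Induced subgraphs and principal submatrices are written $G[X]$ and $B[X]$. The vector of ones is $\mathbf 1$, and $e_i$ is a coordinate vector.

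Following [10], a *fill path* is a path with at least one edge whose inner vertices are smaller than both ends. For a subgraph $H$ of $G$, let $F(H)$ be the set of end pairs of its fill paths. We call $H$ *exact* if $F(H)\subseteq K$. A vertex set $X$ is exact, or connected, if $G[X]$ is. Subgraphs of exact graphs are exact.

Some kept positions are never filled. Recursively, a pair $kj$ with $k<j$ is *live* if it is kept and either $kj\in E$ or $ik$ and $ij$ are both live for some $i<k$. Let $\Lambda$ be the set of live pairs, and let $P^*\supseteq P$ consist of all other pairs. By (2), IC gives $r_{kj}=0$ on $P^*$. Hence replacing $P$ by $P^*$ does not change IC on $\mathcal S(G)$.

Let $D(v)$ consist of $v$ and all vertices from which an increasing path of live pairs leads to $v$. The pivot $d_v$ depends only on $B[D(v)]$. Such reachability sets describe the inverse of the factor, whose structure was used by Bridson and Tang [1] to assess orderings. Note that $D(k)\subseteq D(j)$ if $kj$ is live and $k<j$.

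**DEFINITION.** *The pair $(G,P)$ is locally complete if $D(v)$ is exact for every $v$.*

The following elementary facts are used repeatedly.

**LEMMA 2.1.** *Let $H$ be a subgraph of $G$.*

(i) *If a walk in $H$ has distinct ends $j,k$ and its inner vertices are smaller than both, then $jk\in F(H)$. In particular, $jk\in F(H)$ if $ij,ik\in F(H)$ for some $i<\min(j,k)$.*

(ii) *A fill path with more than one edge splits at its largest inner vertex into two fill paths.*

(iii) *If $H$ is exact, then $F(H)\subseteq\Lambda$. If $H$ is also connected, with largest vertex $v$, then all its vertices lie in $D(v)$.*

*Proof.* For (i), erase the loops of the walk. Part (ii) is immediate, and it gives the first claim of (iii) by induction on the length of the path. For the second claim, follow a path from $i\ne v$ toward $v$ until the first vertex larger than $i$. This is a fill path, so its end pair is live. Repeat from that larger vertex. □

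The definition suggests a way of repairing a drop set.

**Algorithm** $[P]=\mathrm{ENFORCE}[G,P]$

```
begin
  repeat
    (1) compute the live pairs and the sets D(1), ..., D(n)
    (2) remove from P every pair that lies in some F(G[D(v)])
  until P does not change
end
```

**THEOREM 1.** *Local completeness can be tested in $O(n(n+|E|+|K|))$ operations. ENFORCE runs in polynomial time and returns a locally complete drop set that contains every locally complete subset of the original drop set.*

*Proof.* The set $\Lambda$ is found row by row in $O(n)$ operations per kept pair, and each $D(v)$ by a graph search. Symbolic Cholesky factorization generates $F(G[D(v)])$ row by row, in time proportional to $n+|E|$ plus the number of pairs generated [10]. We stop it after the first row containing a dropped pair. This gives the stated bound.

Every pass of ENFORCE except the last shrinks $P$, and the last pass confirms local completeness. Let $P'\subseteq P$ be locally complete, with sets $D'(v)$. Then $D(v)\subseteq D'(v)$, so $F(G[D(v)])$ is disjoint from $P'$. Thus $P'\subseteq P$ remains true after each pass. □

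## 3. Existence of IC and its relation to CIMGS.

To treat several unknowns per node, choose block sizes $m_1,\dots,m_n\ge1$. The *expanded pair* $(\widehat G,\widehat P)$ has vertices $(i,\alpha)$, $1\le\alpha\le m_i$, in lexicographic order. Distinct vertices $(i,\alpha)$ and $(j,\beta)$ are adjacent if $i=j$ or $ij\in E$, and they form a dropped pair if $ij\in P$. Thus blocks are kept or dropped as a whole. The main result is as follows.

**THEOREM 2.** *For every graph $G$ and every drop set $P$, the following statements are equivalent.*

(a) *$(G,P)$ is locally complete.*

(b) *For every $B\in\mathcal S(G)$, IC completes and its factor equals the CIMGS factor for the drop set $P^*$.*

(c) *The conclusion of* (b) *holds for one $B\in\mathcal S(G)$ with $b_{ij}<0$ for all $ij\in E$.*

(d) *The expanded pair is safe for all block sizes $m_i\ge1$.*

(e) *The expanded pair is safe for one choice of block sizes with all $m_i\ge2$.*

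Two lemmas are needed. The first produces matrices on which IC fails. It is an analogue, for elimination, of the broken-cycle obstruction in [3, Theorem 3.3], but its proof is different.

**LEMMA 3.1.** *If $(G,P)$ is safe, then the vertex set of every connected exact subgraph of $G$ is exact.*

*Proof.* Suppose that $H$ is connected and exact but its vertex set $W$ is not exact. Adding the edges of $G[W]$ one at a time, we may assume that $H+pq$ is not exact for some edge $pq$ of $G[W]$. It suffices to construct a matrix on $W$ and extend it by the identity.

Let $L$ be the Laplacian matrix of $H$, let $v=\max W$, and put

$$
B(\eta)=L+\eta(e_p-e_q)(e_p-e_q)^T .
$$

For small $\eta$ of either sign, $B(\eta)$ is positive semidefinite and $B(\eta)\mathbf 1=0$. Write $\sigma_{kj}=-s_{kj}$ for $k<j$. Then (2) becomes

$$
\sigma_{kj}=-b_{kj}+\sum_{\substack{i<k\\ ik,\,ij\in K}}\frac{\sigma_{ik}\sigma_{ij}}{d_i}. \tag{4}
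$$

In complete elimination of $L$, the last pivot is zero and the others are positive. By Lemma 2.1(i) and (ii), $\sigma_{kj}$ is positive on $F(H)$ and zero elsewhere. Since $H$ is exact, IC at $\eta=0$ coincides with complete elimination. Hence all the $\sigma_{kj}$ and $d_k$ are differentiable near $\eta=0$.

Let $N$ be symmetric, with entries $\sigma_{kj}$ on $P$ and zeros elsewhere. Let $T$ be unit upper triangular, with entries $-\sigma_{kj}/d_k$ on $K$ and zeros on $P$. Then $B+N=T^T\operatorname{diag}(d_k)T$. For $z=T^{-1}e_v$ we get $(B+N)z=d_ve_v$, and therefore $d_v=\mathbf 1^TNz$. Since $N(0)=0$ and $z(0)=\mathbf 1$,

$$
d_v'(0)=2\sum_{kj\in P}\sigma_{kj}'(0). \tag{5}
$$

If $kj\notin F(H)$, then in each term of (4) at least one of $ik,ij$ is outside $F(H)$. So at $\eta=0$,

$$
\sigma'_{kj}=[\,kj=pq\,]+\sum_{\substack{i<k\\ ik,\,ij\in K}}
\frac{\sigma'_{ik}\sigma_{ij}+\sigma_{ik}\sigma'_{ij}}{d_i}, \tag{6}
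$$

where the bracket is 1 if the equality holds and 0 otherwise. In this sum, a derivative belonging to a pair of $F(H)$ is always multiplied by zero. Induction on $k$ gives $\sigma'_{kj}(0)\ge0$ for all $kj\notin F(H)$. In particular every term of (5) is nonnegative.

Take a shortest fill path $Q$ of $H+pq$ whose end pair is dropped. We claim that $\sigma'_{kj}(0)>0$ whenever $kj\notin F(H)$ is the end pair of a fill path contained in $Q$. If that path is one edge, the edge is $pq$ and (6) applies. Otherwise split it by Lemma 2.1(ii). Both new end pairs are kept, by the choice of $Q$. One is in $F(H)$, because one part avoids the edge $pq$. The other is not, by Lemma 2.1(i). Induction on the length now gives a positive term in (6).

The claim, applied to $Q$ itself, shows that $d_v'(0)>0$. For small $\eta<0$ the last pivot is therefore negative and the others are positive. This remains true for the positive definite matrix $B(\eta)+\epsilon I$ when $\epsilon>0$ is small. So $(G,P)$ is not safe. □

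The failure just constructed survives small perturbations. It therefore also occurs for matrices that are nonzero on every edge of $G$.

**LEMMA 3.2.** *Suppose that $X\cup Y$ is exact whenever $X$ and $Y$ are connected exact sets with $\max X\in Y$. Then $(G,P)$ is locally complete.*

*Proof.* Let $M(v)$ be the union of all connected exact sets with largest element $v$. By hypothesis $M(v)$ is connected and exact. We show by induction on $k$ that $M(k)\cup\{j\}$ is connected and exact for every live pair $kj$ with $k<j$.

If $kj\in E$, let $Y=\{k,j\}$, which is connected and exact. Otherwise choose $i<k$ with $ik$ and $ij$ live, and let $Y=M(i)\cup\{k,j\}$. By induction, $M(i)\cup\{k\}$ and $M(i)\cup\{j\}$ are connected and exact. The two largest vertices of $Y$ are $k$ and $j$, so neither is an inner vertex of a fill path in $G[Y]$. Such a path therefore lies in one of these two sets or has the kept end pair $kj$. So $Y$ is again connected and exact.

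In both cases $k\in Y$ and $Y\setminus\{j\}\subseteq M(k)$. The hypothesis with $X=M(k)$ completes the induction.

It follows that $M(k)\subseteq M(j)$ for every live pair with $k<j$. Hence $D(v)\subseteq M(v)$, and $D(v)$ is exact. □

*Proof of Theorem 2.* The implications (b) ⇒ (c) and (d) ⇒ (e) are clear. The other four are proved separately.

(a) ⇒ (b). Run CIMGS with the drop set $P^*$. We first show by induction on $k$ that, for $k<j$,

$$
s_{kj}\ne0\quad\Longrightarrow\quad kj\in F\bigl(G[D(k)\cup D(j)]\bigr). \tag{7}
$$

This is clear if $b_{kj}\ne0$. Suppose that a term with index $i$ in (3) is nonzero. Then $s_{ik}\ne0$, $s_{ij}\ne0$, and at least one of $ik,ij$ is live. So $D(i)\subseteq D(k)\cup D(j)$, and by induction both $ik$ and $ij$ lie in $F(G[D(k)\cup D(j)])$. Lemma 2.1(i) gives (7).

Now let $kj$ be live, so that $D(k)\subseteq D(j)$. The same argument shows that a nonzero term with index $i$ has $ik,ij\in F(G[D(j)])$. This set is contained in $\Lambda$, by (a) and Lemma 2.1(iii). Hence $u_{ik}=u_{ij}=0$. Thus (3) reduces to (2) at every live or diagonal position, and the two algorithms produce the same rows. Since CIMGS completes, so does IC.

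(c) ⇒ (a). Run CIMGS with $P^*$ on the given matrix. By induction all off-diagonal entries $r_{kj}$ and $u_{kj}$ are nonpositive, so there is no cancellation in (3) for $j>k$. In particular $r_{kj}<0$ at every live pair. Since the two factors agree, comparison of (2) and (3) shows that every mixed term vanishes at every live pair.

Suppose that $D(v)$ is not exact. A shortest fill path in $G[D(v)]$ whose end pair is not live is either an edge or splits into two paths with live end pairs. In both cases the entry $u$ at its end pair is negative. We may therefore choose $i<j$ in $D(v)$ with $u_{ij}<0$ and $i$ as large as possible.

Since $i\ne v$, there is a live pair $ik$ with $k>i$ and $k\in D(v)$. Here $k\ne j$, because $ij$ is not live. The product $r_{ik}u_{ij}>0$ is a mixed term at the pair $kj$. So this pair is not live, and its entry $u$ is negative. As $\min(k,j)>i$, this contradicts the choice of $i$.

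(a) ⇒ (d). Because (a) implies (b), it is enough to show that the expanded pair is locally complete.

If $(k,\alpha)$ and $(j,\beta)$ form a live pair and $k<j$, then $kj$ is live. This follows by induction on the smaller member. It is clear for an edge. If the pair is made live by $(i,\gamma)$ with $i=k$, the induction hypothesis applies directly, and if $i<k$ it shows that $ik$ and $ij$ are live. Consequently the first coordinates of $\widehat D(v,\alpha)$ lie in $D(v)$.

Consider a fill path within $\widehat D(v,\alpha)$. If its ends are in one block, they form a kept pair. Otherwise let it run from block $k$ to block $j>k$. Its part from the last visit to block $k$ onward projects, after consecutive repetitions are merged, to a walk from $k$ to $j$ in $G[D(v)]$ with inner vertices smaller than $k$. So $kj\in F(G[D(v)])\subseteq K$, as required.

(e) ⇒ (a). Let $X$ and $Y$ be connected exact sets with $x=\max X\in Y$. In $\widehat G$, take a copy of $G[X]$ on $X\times\{1\}$ and a copy of $G[Y]$ on $Y\times\{2\}$. Join them by the edge from $(x,1)$ to $(x,2)$, and call the resulting connected graph $H$.

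A fill path of $H$ that avoids the joining edge lies in one copy, so its end pair is kept. A fill path that uses this edge has an end in $X\times\{1\}$. Neither $(x,1)$ nor $(x,2)$ is smaller than that end, so neither is an inner vertex. The path is then the joining edge itself, which is kept. Thus $H$ is exact.

By Lemma 3.1, applied to the expanded pair, the vertex set of $H$ is exact. Choosing from it one copy of each vertex of $X\cup Y$ gives an order-preserving copy of $G[X\cup Y]$. So $X\cup Y$ is exact, and Lemma 3.2 gives (a). □

The level-of-fill factorization IC($\ell$) keeps the end pairs of the fill paths of $G$ with at most $\ell+1$ edges [4]. The projection used above does not lengthen a path, and every fill path of $G$ lifts to $\widehat G$. So the IC($\ell$) pattern of $\widehat G$ is the expansion of that of $G$. Theorem 2 therefore settles every level of fill for problems with at least two unknowns per node. For these problems ENFORCE adds exactly the blocks that every safe enlargement of the nodal pattern must contain.

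In several common cases a second unknown is not needed.

**THEOREM 3.** *Assume one of the following.*

(i) *Every live pair is an edge of $G$. This holds if $K\subseteq E$, and in particular for IC(0). It holds for every drop set if $F(G)=E$.*

(ii) *$K$ is the IC(1) pattern of $G$.*

(iii) *Every vertex other than $n$ is joined to a larger vertex by a kept edge.*

*Then $(G,P)$ is safe if and only if it is locally complete. In case* (iii) *this means that $F(G)\subseteq K$.*

*Proof.* Sufficiency is part of Theorem 2. For necessity, by Lemma 3.1, it is enough to find an exact spanning tree of each $G[D(v)]$.

In case (i), join each vertex of $D(v)\setminus\{v\}$ to a larger vertex of $D(v)$ by one live edge. No vertex of the resulting tree has two larger neighbors. Its only fill paths are therefore its edges, and it is exact. In case (iii) the same construction works for $D(n)=\{1,\dots,n\}$, which contains every $D(v)$.

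In case (ii), grow a tree from the root $v$ by treating the other vertices $k\in D(v)$ in decreasing order. Skip $k$ if it is already in the tree. Otherwise choose a live pair $kj$ with $j>k$ and $j\in D(v)$. If $kj\in E$, make $j$ the parent of $k$. If not, some $i<k$ is adjacent in $G$ to both $k$ and $j$, and $i\in D(v)$. Make $j$ the parent of $i$, unless $i$ is already in the tree, and make $i$ the parent of $k$.

When $k$ is treated, every tree vertex smaller than $k$ has a parent larger than $k$. Hence every vertex other than the root is smaller than its parent or its grandparent. On a path of the tree with at least three edges, one of the ends has both its parent and its grandparent as inner vertices. Such a path is not a fill path. So all fill paths of the tree have at most two edges, and the tree is exact. □

Case (iii) includes naturally ordered grids when all edges are kept. For them, nothing short of complete factorization is safe.

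We can now compare the conditions. If $G$ is complete, then $P^*=P$ and local completeness is equivalent to (1). Indeed, (1) implies safety by [14, Theorem 7], and hence local completeness by Theorem 3(i). Conversely, a triple violating (1) puts a dropped edge inside $D(k)$.

More generally, a sufficient condition that uses only $P$ and the Cholesky pattern $F(G)$ must guarantee that $(G^+,P)$ is safe, where $G^+$ has edge set $F(G)$. By Theorem 3(i), $(G^+,P)$ is then locally complete. Deleting edges can only shrink the sets $D(v)$ and their fill, so $(G,P)$ is locally complete too.

The converse fails by a wide margin. Take vertices $p_1<\dots<p_m<q<y_1<\dots<y_m$, edges $p_hq$, $p_hy_h$, and $y_hy_{h+1}$, and $K=E$. No vertex of any $G[D(v)]$ has two larger neighbors, so IC(0) is safe with $3m-1$ kept pairs. In $G^+$, however, the vertices $y_h$ are pairwise adjacent, and they all lie in $D(y_m)$ whenever $K\supseteq E$. Every such $K$ that is safe for $G^+$ has at least $m(m-1)/2$ pairs.

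Theorem 3(ii) does not extend to any level $\ell\ge2$. Join a center to $z$ by an edge, and to $x$ and $y$ by disjoint paths of $\ell$ edges. Let $x<y<z$ be the three largest vertices. For IC($\ell$), the paths from $x$ and from $y$ to $z$ are exact, so $D(z)$ is the whole tree. The pair $xy\in F(G)$ is dropped, so local completeness fails. Yet a positive definite matrix on a tree becomes an M-matrix after a diagonal change of signs, which does not alter the pivots. Hence IC completes [9].

## 4. Complexity of the general scalar problem.

The last example raises the question of whether a more elaborate test could cover every scalar problem. The next theorem gives a negative answer, unless P = NP.

**THEOREM 4.** *Deciding whether a given pair $(G,P)$ is safe is coNP-hard. This holds even when $G$ is connected, has exactly one cycle, and has no edge in $P$.*

### 4.1. The construction.

Let $\Gamma$ be a graph whose vertices are partitioned into classes $V_1,\dots,V_m$, with $m\ge2$. A *full clique* is a clique with one vertex in each class. Deciding whether one exists is NP-complete, since the reduction from satisfiability to clique in [5] produces instances of this form. Put $p=m(m+1)/2$.

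A *link* is the tree formed by a path $t,o,w_1,\dots,w_m,t'$ together with the vertices of $\Gamma$, each attached to $o$. The word *leaf* will refer only to the vertices of $\Gamma$. The vertices $t$ and $t'$ are the *terminals*. The order is

$$
o<w_1<V_1<w_2<V_2<\dots<w_m<V_m<t<t'.
$$

The following pairs of a link are dropped:

- (D1) $w_qt$ for every $q$, and $w_qc$ for every $c\in V_{q'}$ with $q'>q$;
- (D2) $cc'$, whenever the leaves $c,c'$ are in different classes and are not adjacent in $\Gamma$.

To form $G$, take terminals $t_0<\dots<t_p$ and join $t_{h-1}$ to $t_h$ by a separate link for each $h$. Add a vertex $g$ adjacent to $t_0$ and $t_p$, and number all the terminals last. The set $P$ consists of the dropped pairs of the links and the pair $t_0t_p$. This takes polynomial time and meets the restrictions of Theorem 4. We show that $(G,P)$ is safe if and only if $\Gamma$ has no full clique.

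### 4.2. Elimination in one link.

In this subsection $B$ is a symmetric matrix whose off-diagonal entries are nonpositive and vanish outside the edges of one link. The set of nonterminal vertices is $Z$, and $B[Z]$ is assumed positive definite. Let $C$ and $\overline C$ be the $2\times2$ matrices left on the terminals after $Z$ is eliminated by IC and by complete Cholesky factorization, respectively. A positive diagonal scaling on $Z$ changes neither matrix.

We expand the elimination in walks, a device familiar for complete elimination (see, for example, [7]). The weight of a walk is the product of the numbers $-b_{ij}$ over its steps. An *arch* is a walk with at least one step whose inner vertices lie in $Z$ and are smaller than both ends. The ends may coincide. An arch is *good* if no proper subwalk is an arch whose ends form a dropped pair.

**LEMMA 4.1.** *Let $B[Z]$ have unit diagonal. The IC pivots in $Z$ are positive. For $k\le j$, the sum $\sum_{i\in Z,\,i<k}r_{ik}r_{ij}$ equals the total weight $y_{kj}$ of the good arches from $k$ to $j$ with at least two steps.*

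*Proof.* The matrix $I-B[Z]$ is symmetric and nonnegative, with all eigenvalues below 1. Its spectral radius is thus below 1, and all the sums of weights below are finite.

Cut an arch from $k$ to $j$ at every visit to its largest inner vertex $i$. The pieces are an arch from $k$ to $i$, any number of arches from $i$ to $i$, and an arch from $i$ to $j$. A subarch with $i$ as an inner vertex has both ends larger than $i$, so it is the whole arch. Every proper subarch therefore lies within one piece. So the arch is good exactly when all the pieces are good and $ik,ij\in K$.

Use induction on $k$. For $i\in Z$ with $i<k$, the good arches from $i$ to $j>i$ have total weight $-s_{ij}$, and $d_i=1-y_{ii}$. The series $\sum_hy_{ii}^h$ counts distinct closed walks in $Z$, so it converges. Hence $d_i>0$, and

$$
y_{kj}=\sum_{\substack{i\in Z,\ i<k\\ ik,\,ij\in K}}\frac{s_{ik}s_{ij}}{1-y_{ii}}=\sum_{i\in Z,\ i<k}r_{ik}r_{ij}. \qquad\square
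$$

When nothing is dropped, every arch is good. Each sum in Lemma 4.1 therefore lies between zero and its value in complete elimination. This conclusion does not depend on the scaling, and it gives

$$
C\ge\overline C\quad\text{entrywise}. \tag{8}
$$

**LEMMA 4.2.** *If $\Gamma$ has no full clique, then $|C_{tt'}|\le(1-1/p)\,|\overline C_{tt'}|$.*

*Proof.* Scale $B[Z]$ to unit diagonal. By Lemma 4.1 we may assume $\overline C_{tt'}\ne0$. Choose an arch from $t$ to $t'$ with probability proportional to its weight, and let $\delta$ be the probability that it is not good. We must show that $\delta\ge1/p$.

The arch consists of the step from $t$ to $o$, a sequence of *excursions*, and an *exit*. An excursion is a walk in $Z$ from $o$ to its first return to $o$. An exit goes from $o$ to $t'$ with all inner vertices among the $w_q$. Call excursions and exits *moves*, and identify the excursion $o,c,o$ with the leaf $c$.

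The excursions have total weight $\Theta<1$, because the closed walks at $o$ have finite total weight. Give each excursion a probability equal to its weight, and divide $1-\Theta$ among the exits in proportion to their weights. An infinite sequence of independent moves, cut off after the first exit, then generates our random arch.

Call a move *$q$-high* if it visits a vertex that is at least $w_q$. Such a move either is a leaf of class at least $q$ or visits $w_q$. Every exit is $q$-high. Let $X_1,\dots,X_m$ be independent, with $X_q$ distributed as a move conditioned to be $q$-high. The subsequence of $q$-high moves consists of independent copies of $X_q$.

First, let $A_q$ be the event that the first move of this subsequence that is not a leaf is immediately preceded, in the subsequence, by a leaf of $V_q$. If $\mu<1$ is the probability that $X_q$ is a leaf, then

$$
\Pr(A_q)=\sum_{h\ge0}\mu^h\Pr(X_q\in V_q)(1-\mu)=\Pr(X_q\in V_q).
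$$

Consider the first visit of the arch to $w_q$, and the last vertex larger than $w_q$ visited before it. If $A_q$ fails, that vertex is $t$ or a leaf of class greater than $q$. The walk between these two visits is then a proper subarch of type (D1). Hence

$$
\Pr(X_q\notin V_q)\le\delta. \tag{9}
$$

Next let $q<q'$, $c\in V_q$, and $c'\in V_{q'}$. Let $A_{cc'}$ be the event that, in the subsequence of $q$-high moves, the first $q'$-high move is $c'$ and is immediately preceded by $c$. If $\nu>0$ is the probability that $X_q$ is $q'$-high, then

$$
\Pr(A_{cc'})=\sum_{h\ge0}(1-\nu)^h\Pr(X_q=c)\Pr(X_q=c')=\Pr(X_q=c)\Pr(X_{q'}=c').
$$

On this event both visits occur before the first exit, and all vertices between them are smaller than $w_q$. So $c$ and $c'$ are the ends of a proper subarch. For fixed $q,q'$ these events are disjoint, and (D2) gives

$$
\Pr\bigl(X_q\in V_q,\ X_{q'}\in V_{q'},\ X_qX_{q'}\text{ is not an edge of }\Gamma\bigr)\le\delta. \tag{10}
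$$

Since there is no full clique, at least one of the $m+\binom m2=p$ events in (9) and (10) always occurs. Thus $p\delta\ge1$. □

**LEMMA 4.3.** *If $\Gamma$ has a full clique, there are matrices $B_\omega$, $\omega\ge1$, satisfying the assumptions of this subsection, for which*

$$
\overline C=\frac1{m+2}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}
\qquad\text{and}\qquad C\to\overline C\quad\text{as }\omega\to\infty .
$$

*Proof.* Let $c_q\in V_q$ be the vertices of the clique. Give every other leaf diagonal entry 1 and no coupling. These leaves play no further part, and we omit them. On the remaining tree let $B=B_\omega$ be the weighted Laplacian with weight $\omega^{m+1-q}$ on $oc_q$ and weight 1 on the $m+2$ edges of the path. Then $\overline C$ is as stated.

Let $N$ be the symmetric matrix with entries $-s_{kj}$ at the dropped pairs and zeros elsewhere. These pairs are $w_qy$, where $y=t$ or $y=c_{q'}$ with $q'>q$. Let $J$ be the set of vertices smaller than $w_q$, and put $w_0=o$. Comparison with complete elimination gives

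$$
0\le N_{w_qy}\le |b_{oy}|\,\bigl(B[J]^{-1}\bigr)_{w_{q-1},\,o}.
$$

Since $c_q\notin J$, we have $B[J]\mathbf 1\ge\omega^{m+1-q}e_o$. Also $B[J]^{-1}\ge0$, so every entry of $B[J]^{-1}e_o$ is at most $\omega^{-(m+1-q)}$. As $|b_{oy}|\le\omega^{m-q}$, it follows that $N_{w_qy}\le1/\omega$.

The matrix $C$ is the Schur complement of $B+N$ onto the terminals, and $(B+N)[Z]$ is positive definite because its pivots are positive. The minimizing property of the Schur complement gives

$$
\mathbf 1^TC\mathbf 1\le\mathbf 1^T(B+N)\mathbf 1=\mathbf 1^TN\mathbf 1\longrightarrow0 .
$$

Together with (8) and $\mathbf 1^T\overline C\mathbf 1=0$, this shows that $C\to\overline C$. □

### 4.3. Joining the links.

*Proof of Theorem 4.* For $B\in\mathcal S(G)$, let $\overline S$ be the Schur complement onto $t_0,\dots,t_p$, indexed by $0,\dots,p$. It is positive definite and is tridiagonal apart from its corner entries. Let $S$ be the matrix left on the terminals by IC, with the dropped corner entries set to zero.

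The links together form a tree. After a diagonal change of signs we may therefore assume that their off-diagonal entries are nonpositive. The links and the vertex $g$ are eliminated independently, and their contributions to the terminal entries add. By Lemma 4.1 no breakdown occurs before the terminals are reached. Since $S$ is tridiagonal and consecutive terminals form kept pairs, the remaining steps are the complete Cholesky factorization of $S$. So IC completes if and only if $S$ is positive definite.

Suppose first that there is no full clique. The vertex $g$ contributes equally to the diagonals of $S$ and $\overline S$. By (8) and Lemma 4.2,

$$
S_{hh}\ge\overline S_{hh},\qquad |S_{h-1,h}|\le-(1-1/p)\,\overline S_{h-1,h}.
$$

For $1\le h\le p$, let $S^{(h)}$ be the direct sum of the principal submatrices of $\overline S$ on $\{0,\dots,h-1\}$ and $\{h,\dots,p\}$. The average $S^\circ$ of these $p$ matrices is positive definite and tridiagonal. It has the diagonal of $\overline S$ and off-diagonal entries $(1-1/p)\overline S_{h-1,h}$. Hence

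$$
x^TSx\ge|x|^TS^\circ|x|>0\qquad\text{for }x\ne0,
$$

and $(G,P)$ is safe.

Now suppose that there is a full clique. Let $B$ be the sum of the matrices $B_\omega$ of Lemma 4.3 over the links. Set $b_{gg}=1$, $b_{gt_0}=\beta$, and $b_{gt_p}=-\beta$. Add $\beta^2$ to the diagonal entry at $t_0$ and $\beta^2-\epsilon$ to that at $t_p$. If $L_0$ is the Laplacian of the path $0,\dots,p$ with weights $1/(m+2)$, then

$$
\overline S=L_0+\beta^2(e_0e_p^T+e_pe_0^T)-\epsilon e_pe_p^T,
\qquad
\lim_{\omega\to\infty}S=L_0-\epsilon e_pe_p^T .
$$

The null space of $L_0$ is spanned by $\mathbf 1$, on which the quadratic form of $e_0e_p^T+e_pe_0^T$ is positive. We can thus fix a small $\beta>0$, and then a small $\epsilon>0$, so that $\overline S$ is positive definite. The nonterminal block of $B$ is also positive definite, so $B\in\mathcal S(G)$ for every $\omega$. But $\mathbf 1^TS\mathbf 1\to-\epsilon$, and IC breaks down for large $\omega$. □

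## 5. Conclusion.

Local completeness guarantees the existence of IC from the matrix graph and the drop set alone. It covers every guarantee based only on the drop set and the Cholesky pattern, and every target pattern has a unique least enlargement that satisfies it. After positions that are never filled are dropped, it is exactly the condition under which IC and CIMGS always agree. It is exactly the condition for guaranteed existence when each node has at least two unknowns, and also for scalar IC(0) and IC(1). The unrestricted scalar problem is coNP-hard.

Several questions remain. The drop sets of section 4 are not level-of-fill patterns, so the complexity of the scalar problem for IC($\ell$), $\ell\ge2$, under arbitrary orderings is not settled here. We have also not shown that the general problem belongs to coNP. Finally, the results concern existence rather than the quality of the preconditioner, and no numerical tests are reported. Theorem 3(iii) shows that the ordering is decisive, and it would be useful to find orderings for which ENFORCE adds few positions while convergence remains fast.
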